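# Sparsity in Place of Interaction: Tight Bounds for Non-interactive Locally Private Learning in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-interactive local differential privacy (LDP), each user sends one private message before the analyst has learned anything. Zheng, Mou and Wang showed that $\ell_2$-bounded data allow sparse least squares in this model with logarithmic dependence on the dimension $d$. We determine what their assumption gives beyond quadratic losses.

First, one private bit per user yields a bounded, unbiased estimate of every function that is analytic in a complex $\ell_\infty$-neighbourhood of the data, with a bound independent of $d$. Hence $\ell_1$-constrained logistic regression, all smooth generalized linear models, and fixed-depth neural networks are learnable at rate $\sqrt{\log d/(n\epsilon^2)}$. For logistic regression this is optimal even with sequential interaction.

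Second, for Lipschitz losses we give an explicit formula, tight up to a constant factor, for the logarithm of the sample complexity over every convex sign-symmetric constraint set of radius at least a constant. For the $\ell_1$ ball of radius $r$ and excess risk $\alpha$, the complexity is $\exp(\Theta((r/\alpha)^{2/3}))/\epsilon^2$.

## 1 Introduction

Local differential privacy lets users contribute data without trusting the collector. Protocols that collect everything in one round are the easiest to deploy. They are also the hardest to use for learning, because a user cannot report a gradient at a parameter that has not yet been computed.

Zheng, Mou and Wang [1] obtained two kinds of positive results in this model. For data in the Euclidean unit ball and parameters in the $\ell_1$ ball, they solved least squares with excess risk $\tilde O((\log d/n\epsilon^2)^{1/4})$. For smooth generalized linear losses over a Euclidean ball, they gave a sample bound quasi-polynomial in $1/\alpha$. They asked which assumptions make high-dimensional learning possible, and whether their bounds are optimal.

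Later work on nonlinear losses concentrated on Euclidean constraints. Wang, Gaboardi, Smith and Xu [2] learned convex Lipschitz generalized linear losses from $d\,(C/\alpha\epsilon)^{O(\alpha^{-3})}$ users, and asked for a fully polynomial bound for logistic regression. Dagan and Feldman [3] constructed a convex Lipschitz loss requiring $\exp(\Omega(\min\{d^{0.16},\alpha^{-0.19}\}))$ users.

We show that sparsity, which [1] used to control the dimension, also controls the cost of nonlinearity.

**Our Contributions:** Throughout, the data are $\ell_2$-bounded and otherwise arbitrarily distributed.

**(1) Analytic Losses:** We give a one-bit mechanism from which the analyst can estimate any bounded analytic function of the data without bias (Theorem 1). The function may be chosen after collection and need not be generalized linear. For logistic regression with $\|w\|_1\le r$, this gives excess risk
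$$34\,r e^{r^2/4}\sqrt{\log(2d)/(n\epsilon^2)}$$
in $O(nd)$ arithmetic operations. The dependence on $n,d,\epsilon$ is optimal among proper learners, even sequentially interactive ones. Without interaction, a factor $e^{\Omega(r^2)}$ is necessary. This answers the question of [2] in the sparse setting. The same rate in $n,d,\epsilon$ holds for every smooth generalized linear loss of [1], and for fixed-depth networks of unbounded width.

**(2) Lipschitz Generalized Linear Models:** Let $\kappa(v)$ be the least integer $k\ge1$ such that $\sum_i\log(1+v_i^2/k)\le k$. In any dimension, $e^{O(k)}/\epsilon^2$ users suffice to compete within $\alpha$ with all $w$ satisfying $\kappa(w/\alpha)\le k$ (Theorem 4). Conversely, for every $w$ of norm at least 3, competing in hinge loss with the box with corner $w$ requires $e^{\Omega(\kappa(w/\alpha))}/\epsilon^2$ users (Theorem 5). This determines the exponent for $\ell_p$ balls, weighted $\ell_1$ balls, ellipsoids and exactly sparse vectors. It improves the bounds of [2] and [3] for Lipschitz losses.

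**Other Related Work:** Edmonds, Nikolov and Ullman [4] characterize non-interactive query release by an approximate factorization norm. Both of our mechanisms can be read as explicit factorizations in their sense. Our Lemma 2 is a form of their information bound, which builds on [5]. Dufraiche et al. [6] obtain unbiased gradients by inverting Gaussian noise, under a derivative growth condition that the logistic loss does not satisfy. Calmon et al. [7] debias univariate functions under Laplace noise. Polynomial rates for generalized linear models are known given public data and distributional assumptions [8].

Several ingredients are borrowed. Debiasing by evaluation at complex points goes back to the measurement-error literature [9]. The analytic fact behind Theorem 1 is due to Cole and Gamelin [10]: evaluation at square-summable points is bounded on Hardy spaces of the infinite polydisc. We also use one-bit reports with public coins [11], random Fourier features [12], random projection for improper private learning [13], and layerwise complexity bounds [14]. Hard distributions that oscillate in a hidden direction appear in [15]. Reducing a constraint set to its hardest box follows [16].

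## 2 Preliminaries

**Some notations:** $B_p$ is the unit $\ell_p$ ball of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants, $\asymp$ is equality up to such constants, and $\alpha_0$ is a small absolute constant. Always $0<\epsilon\le1$.

The $n$ users hold independent samples $(x,y)\sim P$ with $\|x\|_2\le1$ and $y\in[-1,1]$. As in [1], a generalized linear loss has the form $\ell(t,y)=h_2(t)-yh_1(t)$, and its risk is $L(w)=\mathbb E\,\ell(\langle w,x\rangle,y)$. Every loss for labels $\pm1$ extends to this form. This includes the hinge loss $(1-yt)_+$ and the logistic loss $\log(1+e^{-yt})$. We call $\ell$ convex or 1-Lipschitz if both $\ell(\cdot,\pm1)$ are.

### 2.1 Local Differential Privacy

**Definition 1.** A randomizer $\mathcal Q$ is $\epsilon$-LDP if $\Pr[\mathcal Q(v)\in S]\le e^\epsilon\Pr[\mathcal Q(v')\in S]$ for all records $v,v'$ and events $S$. In a *non-interactive* protocol, each user applies one such randomizer, chosen using only public randomness. In a *sequentially interactive* protocol, it may also depend on earlier users' messages.

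Let $n^*(\ell,K,\alpha)$ be the least $n$ for which some non-interactive protocol outputs $\hat w\in\mathbb R^d$ with $\mathbb EL(\hat w)\le\inf_KL+\alpha$ for all $P$. A protocol is *proper* if $\hat w\in K$. The corresponding quantity is $n^*_{\rm prop}\ge n^*$.

Both of our mechanisms use the following reporting rule. It takes a random seed $\xi$, a complex feature with $|\Phi(x,\xi)|=1$, and a normalizer $D(x)\ge1/M$.

> **Algorithm 1: Basic One-Bit Mechanism**
> 1. Publicly and independently draw $\xi$, a uniform unit complex number $\vartheta$, and a uniform sign $\tilde y$.
> 2. With $\eta=\tanh(\epsilon/2)$, the user sends $b\in\{\pm1\}$ with mean
> $$\eta\cdot\frac{1+y\tilde y}{2}\cdot\frac{\operatorname{Re}(\vartheta\,\Phi(x,\xi))}{MD(x)}.$$

**Lemma 1.** *Algorithm 1 is $\epsilon$-LDP. Let $f(x,y)$ be real and affine in $y$. Suppose $\mathbb E_\xi[\Phi(x,\xi)F(\xi,\pm1)]=D(x)f(x,\pm1)$ for all $x$. Then*
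$$\hat f=\frac{4M}{\eta}\,b\,\operatorname{Re}\big(\bar\vartheta F(\xi,\tilde y)\big)$$
*satisfies $\mathbb E[\hat f\mid x,y]=f(x,y)$ and $|\hat f|\le9M|F(\xi,\tilde y)|/\epsilon$.*

The lower bounds use the following inequality.

**Lemma 2** (cf. [4, 5]). *Let $(P_u,P_u')$ be a random pair of distributions, and let*
$$\Delta^2=\sup_{|q|\le1}\mathbb E_u\Big(\int q\,d(P_u-P_u')\Big)^2.$$
*Every fixed $\epsilon$-LDP randomizer satisfies $\mathbb E_u\mathrm{KL}(\mathcal QP_u\|\mathcal QP'_u)\le9\epsilon^2\Delta^2$. For every non-interactive protocol, the total variation distance between the two output laws satisfies $\mathbb E_u\mathrm{TV}\le3\epsilon\Delta\sqrt n$.*

All proofs are in the appendix.

## 3 High Dimensional Learning of Analytic Losses via Cauchy Integrals

We first construct the estimator, then apply it to convex models and to neural networks.

### 3.1 Estimating Analytic Functions

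Let $Q_\tau=\{z\in\mathbb C:|z|\le2,\ |\operatorname{Im}z|\le\tau\}$.

**Definition 2.** A real function $f(x,y)$, affine in $y$, is *$\tau$-analytic* if $f(\cdot,\pm1)$ extend holomorphically to a neighbourhood of $Q_\tau^d$. We write $\|f\|_\tau$ for their maximum modulus on $Q_\tau^d$.

This matches the $\ell_1$ constraint: if $\|w\|_1\le r$ and $z\in Q_\tau^d$, then $\langle w,z\rangle\in rQ_\tau$ in every dimension.

The analyst draws a complex point $z$ independently of the data. The user's bit supplies only the sign of the weight that $z$ receives.

> **Algorithm 2: LDP Cauchy Mechanism**
> 1. Set $a=\pi/(4\tau)$, $\rho=\tanh(2a)$ and $M=\frac43e^{a^2}$.
> 2. The seed $\xi$ has $d$ independent coordinates, uniform on the unit circle. Put $z_i=a^{-1}\operatorname{artanh}(\rho\xi_i)$.
> 3. The user computes $u_i=\tanh(ax_i)/\rho$ and runs Algorithm 1 with
> $$\Phi(x,\xi)=\prod_i\frac{1-u_i\xi_i}{1-u_i\bar\xi_i},\qquad D(x)=\prod_i(1-u_i^2).$$
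> 4. For any $\tau$-analytic $f$, the analyst forms $\hat f$ using $F(\xi,\tilde y)=f(z,\tilde y)$.

**Theorem 1.** *Algorithm 2 is $\epsilon$-LDP. For every $\tau$-analytic $f$,*
$$\mathbb E[\hat f\mid x,y]=f(x,y),\qquad|\hat f|\le A_\tau\|f\|_\tau,\qquad A_\tau=\frac{12}{\epsilon}\exp\Big(\frac{\pi^2}{16\tau^2}\Big).$$

### 3.2 Sparse Convex Models

Stored reports can answer queries chosen later. The analyst can therefore run an ordinary stochastic gradient method on them.

> **Algorithm 3: LDP $\ell_1$ Constrained Learning**
> 1. Collect $n$ reports by Algorithm 2. Let $p_1$ be uniform on the $2d$ vertices of $rB_1$.
> 2. For $t=1,\dots,n$, let $w_t$ be the mean of $p_t$. Estimate each coordinate of the gradient at $w_t$ from report $t$, obtaining $g_t$. Set $p_{t+1}(v)\propto p_t(v)e^{-\gamma\langle g_t,v\rangle}$.
> 3. Output $\hat w=\frac1n\sum_tw_t$.

**Theorem 2.** *Let $\ell(w;x,y)$ be any loss that is convex and differentiable in $w\in rB_1$. Suppose every $\partial_{w_i}\ell(w;\cdot,\cdot)$ is $\tau$-analytic with norm at most $G$. With $\gamma=\sqrt{2\log(2d)/n}/(rGA_\tau)$,*
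$$\mathbb EL(\hat w)-\min_{rB_1}L\le rGA_\tau\sqrt{2\log(2d)/n}.$$

**Corollary 1.** *Let $\ell$ be a convex generalized linear loss with $h_1,h_2$ real-analytic on $\mathbb R$. This includes every smooth generalized linear loss of [1]. Then Algorithm 3 has excess risk at most $C(\ell,r)\sqrt{\log(2d)/(n\epsilon^2)}$. For the logistic loss one may take $C(\ell,r)=34re^{r^2/4}$.*

A standard argument shows that sequential interaction cannot improve this rate.

**Proposition 1.** *Let $r\ge1$ and $\alpha\le1/13$. A proper sequentially interactive protocol with excess logistic risk $\alpha$ over $rB_1$ needs $n\ge c\log(d/(8r))/(\alpha\epsilon)^2$.*

### 3.3 Unbounded Width: Neural Networks

Let $r\ge1$, and define networks of depth $j$ by
$$\mathcal F_1=\{\langle w,\cdot\rangle:\|w\|_1\le r\},\qquad\mathcal F_{j+1}=\Big\{\sum_iw_i\tanh f_i:f_i\in\mathcal F_j,\ \|w\|_1\le r\Big\}.$$
The sums may have any finite length. Let $L(f)$ be the logistic risk of $f$, and let $\hat L(f)$ be the average of its $n$ estimates from Algorithm 2.

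**Theorem 3.** *Put $B=(2r)^J$ and $\tau=\pi/(2B)$. Any $\beta$-approximate minimizer of $\hat L$ over $\mathcal F_J$ has expected excess risk at most*
$$\beta+43Be^{B^2/4}\sqrt{\log(2d)/(n\epsilon^2)}.$$

This is a statistical guarantee. As without privacy, the minimization is non-convex.

## 4 Learning Lipschitz Generalized Linear Models

Approximating a Lipschitz loss within $\alpha$ requires frequencies up to order $1/\alpha$. The basic task is therefore to estimate $\mathbb Ee^{i\langle v,x\rangle}$ at $v\approx w/\alpha$, where $w$ is unknown at collection time. The following quantity measures the cost.

**Definition 3.** Let $S_k(v)=\sum_i\log(1+v_i^2/k)$. Set $\kappa(v)=\min\{k\in\mathbb N_{\ge1}:S_k(v)\le k\}$ and $\kappa(K)=\sup_{v\in K}\kappa(v)$.

We use random Fourier features drawn from the density $p(t)=\frac{2}{\pi(1+t^2)^2}$. Its finite variance keeps the signal from Euclidean data large. Its heavy tails make large shifts of the frequency cheap.

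> **Algorithm 4: LDP Heavy-Tailed Fourier Mechanism** (for $\|x\|_2\le2$ and an integer $k\ge1$)
> 1. Draw the coordinates of $\xi$ independently from $p$.
> 2. The user runs Algorithm 1 with $M=e^{2k}$ and
> $$\Phi(x,\xi)=e^{i\sqrt k\langle\xi,x\rangle},\qquad D(x)=\prod_j\big(1+\sqrt k|x_j|\big)e^{-\sqrt k|x_j|}.$$

**Lemma 3.** *We have $D(x)\ge1/M$. For every $v$, the function $F_v(\xi)=\prod_jp(\xi_j-v_j/\sqrt k)/p(\xi_j)$ satisfies*
$$\mathbb E[\Phi(x,\xi)F_v(\xi)]=D(x)e^{i\langle v,x\rangle},\qquad\mathbb EF_v^2\le e^{2S_k(v)}.$$

Applying Algorithm 4 after a sparse random projection removes all dependence on $d$.

**Theorem 4.** *Let $\ell$ be 1-Lipschitz, $\alpha>0$, and $k\ge1$ an integer. There is a non-interactive $\epsilon$-LDP protocol with at most $e^{Ck}/\epsilon^2$ users, each sending one bit, whose output $\hat w\in\mathbb R^d$ satisfies*
$$\mathbb EL(\hat w)\le L(w)+\alpha\quad\text{for all $P$ and all $w$ with }\kappa(w/\alpha)\le k.$$

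This learner is improper and uses exhaustive search. Section 4.1 gives a proper, efficient learner for the $\ell_1$ ball.

The bound is tight vector by vector. Write $\mathrm{Box}(w)=\{v:|v_i|\le|w_i|\text{ for all }i\}$.

**Theorem 5.** *For every $w$ with $\|w\|_2\ge3$ and every $\alpha\le\alpha_0$,*
$$n^*(\mathrm{hinge},\mathrm{Box}(w),\alpha)\ge e^{c\,\kappa(w/\alpha)}/\epsilon^2.$$

Some condition on the norm is needed, since the hinge loss is linear when $\|w\|_2\le1$.

**Corollary 2.** *Let $K$ be compact, convex and invariant under coordinate sign changes, and let it contain a point of Euclidean norm at least 6. For $\alpha\le\alpha_0$,*
$$\log\big(\epsilon^2n^*(\mathrm{hinge},K,\alpha)\big)\asymp\kappa(K/\alpha),$$
*and the upper bound holds for every 1-Lipschitz loss. The same conclusion holds for $s$-sparse vectors in $rB_2$, for $r\ge6$. In particular, for $r\ge6$:*

| Constraint set | $\log(\epsilon^2n^*)\asymp$ |
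|---|---|
| $rB_1$, with $d\ge(r/\alpha)^{2/3}$ | $(r/\alpha)^{2/3}$ |
| $rB_p$, $1\le p\le2$, with $d\ge(r/\alpha)^{2p/(p+2)}$ | $(r/\alpha)^{2p/(p+2)}$ |
| $s$-sparse vectors in $rB_2$, with $d\ge s$ | $s\log(1+r/(\alpha s))$ |

The last line does not depend on $d$. Not knowing the support therefore changes the exponent by at most a constant factor.

### 4.1 Example: Sparse SVM and Logistic Regression

On the $\ell_1$ ball, Algorithm 3 attains the optimal exponent when run on a smoothed loss.

**Theorem 6.** *Let $r\ge6$ and $\alpha\le\alpha_0$.*

*(a) For every convex 1-Lipschitz loss, Algorithm 3 applied to a smoothing of the loss has excess risk at most $\alpha$ with $\exp(C(r/\alpha)^{2/3})\log(2d)/\epsilon^2$ users.*

*(b) If $d\ge(r\log(1/\alpha))^2$, then*
$$\log\big(\epsilon^2n^*_{\rm prop}(\mathrm{logistic},rB_1,\alpha)\big)\asymp\log\log d+\log\tfrac1\alpha+\big(r\log\tfrac1\alpha\big)^{2/3}.$$

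*(c) For proper non-interactive logistic regression, the best possible constant $C(\ell,r)$ in Corollary 1 is $e^{\Theta(r^2)}$ as $r\to\infty$.*

## 5 Conclusions

For Euclidean data and a fixed $\ell_1$ radius, analytic losses can be learned from one round of one-bit messages at rate $\sqrt{\log d/(n\epsilon^2)}$. For Lipschitz losses, the cost of a single round is exponential in the explicit quantity $\kappa$.

We have not determined the constants in the exponents. It also remains open to find the analogue of $\kappa$ for convex sets without sign symmetry, such as total variation balls.

## A Appendix

### A.1 Omitted Proofs in Section 2

**Proof of Lemma 1.** Given the public randomness, each value of $b$ has probability in $[\frac{1-\eta}2,\frac{1+\eta}2]$. The ratio of the endpoints is $e^\epsilon$, which proves privacy.

For complex $U,V$, we have $\mathbb E_\vartheta[\operatorname{Re}(\vartheta U)\operatorname{Re}(\bar\vartheta V)]=\frac12\operatorname{Re}(UV)$. Averaging $\hat f$ over $b,\vartheta,\xi$ therefore gives $(1+y\tilde y)f(x,\tilde y)$. Its average over $\tilde y$ is $f(x,y)$, because $f$ is affine in $y$. The bound on $|\hat f|$ follows from $\eta\ge\epsilon\tanh(1/2)\ge4\epsilon/9$. ∎

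**Proof of Lemma 2.** Let $\mu$ be the output law at one fixed record. The output density $q_o(v)$ at record $v$, taken with respect to $\mu$, lies in $[e^{-\epsilon},e^\epsilon]$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}\le e^\epsilon\int\Big(\int(q_o-1)\,d(P_u-P'_u)\Big)^2d\mu(o).$$
The expectation over $u$ is at most $e^\epsilon(e^\epsilon-1)^2\Delta^2\le9\epsilon^2\Delta^2$. For a protocol, condition on the public randomness, add the divergences of the $n$ users, and apply Pinsker's and Jensen's inequalities. ∎

### A.2 Omitted Proofs in Section 3

**Proof of Theorem 1.** The map $\psi(\zeta)=a^{-1}\operatorname{artanh}(\rho\zeta)$ is holomorphic near the closed unit disc. It maps that disc into $Q_\tau$, because $|\operatorname{artanh}\zeta|\le\operatorname{artanh}|\zeta|$ and $|\operatorname{Im}\operatorname{artanh}\zeta|<\pi/4$ for $|\zeta|<1$. Each $u_i$ lies in $(-1,1)$ and satisfies $\psi(u_i)=x_i$. Since the $u_i$ are real, $|\Phi|=1$.

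Next,
$$1-u_i^2=\frac{1-\sinh^2(ax_i)/\sinh^2(2a)}{\cosh^2(ax_i)}\ge\Big(1-\frac{x_i^2}4\Big)e^{-a^2x_i^2}.$$
Here we used convexity of $\sinh$ on $[0,\infty)$ and $\cosh^2t\le e^{t^2}$. As $\|x\|_2\le1$, multiplying over $i$ gives $D(x)\ge\frac34e^{-a^2}=1/M$.

For $g$ holomorphic near the closed polydisc, Cauchy's formula reads
$$\mathbb E_\xi\Big[g(\xi)\prod_i(1-u_i\bar\xi_i)^{-1}\Big]=g(u).$$
Apply it to $g(\zeta)=f(\psi(\zeta_1),\dots,\psi(\zeta_d),\pm1)\prod_i(1-u_i\zeta_i)$. This gives $\mathbb E[\Phi f(z,\pm1)]=D(x)f(x,\pm1)$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2.** The point $w_t$ depends only on the first $t-1$ reports and their seeds. By Theorem 1, the conditional mean of $g_t$ is $\nabla L(w_t)$, and $|\langle g_t,v\rangle|\le rGA_\tau$ at every vertex $v$. The standard regret bound for exponential weights gives, for all $w\in rB_1$,
$$\sum_t\langle g_t,w_t-w\rangle\le\frac{\log(2d)}\gamma+\frac{\gamma n(rGA_\tau)^2}2=rGA_\tau\sqrt{2n\log(2d)}.$$
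Take expectations and use convexity of $L$. ∎

**Proof of Corollary 1.** By compactness, $h_1,h_2$ are holomorphic near $rQ_\tau$ for some $\tau>0$ depending only on $\ell$ and $r$. The partial derivatives $\ell'(\langle w,z\rangle,\pm1)z_i$ are then bounded on $Q_\tau^d$, independently of $d$. Theorem 2 applies.

The smoothness condition of [1] bounds the $L^1[-1,1]$ norm of the $(k+1)$-st derivative of $h_j(R\,\cdot)$ by $\mathrm{poly}(k)\,O(kR)^k$, for every $R$. On $[-1,1]$ we have $\|g\|_\infty\le\|g\|_1+\|g'\|_1$. So the $k$-th derivatives are bounded by $C_R^{k+1}k!$, and $h_j$ is real-analytic.

For the logistic loss, $\ell'(t,y)=\frac12(\tanh(t/2)-y)$. We have $|\tanh t|\le1$ whenever $|\operatorname{Im}t|\le\pi/4$. Take $\tau=\pi/(2r)$ and $G=2$, so that $A_\tau=12e^{r^2/4}/\epsilon$. Finally, $24\sqrt2<34$. ∎

**Proof of Proposition 1.** Let all labels be 1, and put $p=13\alpha$. Under $P_0$, let $x=0$. Under $P_i$, let $x=e_i$ with probability $p$ and $x=0$ otherwise.

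Under $P_i$, any $w\in rB_1$ with $w_i\le1/2$ has excess risk at least $p[\log(1+e^{-1/2})-\log(1+e^{-1})]\ge0.16p$. So $\hat w_i>1/2$ with probability at least $1/2$.

At most $2r$ coordinates of $\hat w$ exceed $1/2$. Hence, for some $i$, this event has probability at most $2r/d$ under $P_0$. Data processing, the chain rule and the first part of Lemma 2 give $\frac12\log(d/(8r))\le36n\epsilon^2p^2$. ∎

**Proof of Theorem 3.** On the strip $|\operatorname{Im}t|\le\pi/4$, the function $\tanh$ is holomorphic and 2-Lipschitz. The logistic loss is holomorphic and 1-Lipschitz there. By induction, for $j\le J$, each $f\in\mathcal F_j$ is holomorphic near $Q_\tau^d$ and satisfies $|\operatorname{Im}f|\le\frac12(2r)^j\tau\le\pi/4$ on it.

Thus $\hat L(f)$ is unbiased. It has the form $\frac1n\sum_t\varphi_t(f(z^t))$, where $z^t$ is the point assigned to user $t$ and $\varphi_t$ is real-valued and $A_\tau$-Lipschitz on the strip.

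For independent standard Gaussians $g_t,g'_t$, define
$$\mathcal G(\mathcal F)=\mathbb E_{g,g'}\sup_{f\in\mathcal F}\sum_t\big(g_t\operatorname{Re}f(z^t)+g'_t\operatorname{Im}f(z^t)\big).$$
Since $|z_i^t|\le2$, we have $\mathcal G(\mathcal F_1)\le2r\sqrt{2n\log(2d)}$. The classes are symmetric, so the Sudakov–Fernique inequality gives
$$\mathcal G(\mathcal F_{j+1})=r\,\mathcal G(\tanh\circ\mathcal F_j)\le2r\,\mathcal G(\mathcal F_j).$$
Gaussian symmetrization and one more application of Sudakov–Fernique yield
$$\mathbb E\sup_{\mathcal F_J}(L-\hat L)\le\frac{\sqrt{2\pi}A_\tau}{n}\,\mathbb E\,\mathcal G(\mathcal F_J)\le\sqrt{4\pi}\,A_\tau B\sqrt{\log(2d)/n}.$$
By unbiasedness, the expected excess risk is at most this quantity plus $\beta$. ∎

### A.3 Omitted Proofs in Section 4

The function $\kappa$ is monotone in each $|v_i|$, and $S_k(v)\le k$ holds exactly when $k\ge\kappa(v)$. For integers $T\ge1$, we have $S_{Tk}(Tv)\le TS_k(v)$. Hence
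$$\kappa(Tv)\le T\kappa(v).\tag{1}$$

#### A.3.1 Upper bound

**Proof of Lemma 3.** The characteristic function of $p$ is $(1+|t|)e^{-|t|}$, which is at least $e^{-t^2/2}$. This gives $D(x)\ge e^{-2k}$. The identity for $\mathbb E[\Phi F_v]$ follows by shifting $\xi$ by $v/\sqrt k$.

For $m=2,3,4$, the integrals $\int(1+t^2)^{-m}dt$ equal $\pi/2$, $3\pi/8$ and $5\pi/16$. Expanding the numerator below gives
$$\int\frac{p(t-b)^2}{p(t)}dt=\frac2\pi\int\frac{(1+(t+b)^2)^2}{(1+t^2)^4}dt=1+2b^2+\tfrac58b^4\le(1+b^2)^2.$$
Multiply over the coordinates, with $b=v_j/\sqrt k$. ∎

**Proof of Theorem 4.** Replace $\ell(t,y)$ by $(\ell(\alpha t,y)-\ell(0,y))/\alpha$ and $w$ by $w/\alpha$. We may then assume $\alpha=1$ and $\ell(0,y)=0$. Put
$$R=e^{4k},\qquad m=\lceil10^4R^2\rceil,\qquad V=\{v\in\mathbb R^m:S_k(v)\le6k\}.$$
Since $\log(1+\|v\|_2^2/k)\le S_k(v)$, all points of $V$ and all competitors $w$ have norm at most $R$.

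Publicly draw $H\in\mathbb R^{m\times d}$ whose columns are independent, uniformly random signed basis vectors. A direct expansion shows that $\langle Hu,Hv\rangle$ has mean $\langle u,v\rangle$ and variance at most $2\|u\|_2^2\|v\|_2^2/m$.

*Step 1: projection preserves $S_k$.* Fix $w$ with $S_k(w)\le k$. Write $w=w'+w''$, where $w'$ keeps the coordinates with $w_i^2>k$. There are at most $k/\log2$ such coordinates, and $\|w''\|_2^2/k\le S_k(w'')/\log2$.

With probability at least $1-4k^2/m$, no two coordinates in the support of $w'$ collide and $\|Hw''\|_2^2\le2\|w''\|_2^2$. In that case $S_k(Hw')=S_k(w')$ and $S_k(Hw'')\le3S_k(w'')$. The inequality $1+(a+b)^2\le(1+a^2)^2(1+b^2)^2$ then gives
$$S_k(Hw)\le2S_k(Hw')+2S_k(Hw'')\le6k.$$
Using $v=Hw$ on this event and $v=0$ otherwise, we obtain
$$\mathbb E\min_{v\in V}L(H^\top v)\le L(w)+R\sqrt{2/m}+4k^2R/m\le L(w)+0.1.$$

*Step 2: clipping.* Each user sets $\tilde x=Hx$ if $\|Hx\|_2\le2$, and $\tilde x=0$ otherwise. The user then runs Algorithm 4 on $(\tilde x,y)$. Let $\tilde L(v)=\mathbb E_P\,\ell(\langle v,\tilde x\rangle,y)$. When $\|Hx\|_2>2$, we have $\|Hx\|_2\le(\|Hx\|_2^2-\|x\|_2^2)^2$. Hence
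$$\mathbb E\sup_{v\in V}|\tilde L(v)-L(H^\top v)|\le2R/m\le0.1.$$

*Step 3: estimation.* Extend $\ell(\cdot,\pm1)$ from $[-2R,2R]$ by reflection to 1-Lipschitz functions of period $8R$. By Jackson's theorem, they are within $1/20$ of real trigonometric polynomials $\sum_jc_{j,\pm}e^{i\omega_jt}$ with $|\omega_j|\le C$. These have $O(R)$ coefficients, each of size $O(R)$.

For $v\in V$, we have $S_k(\omega_jv)\le\max(1,\omega_j^2)S_k(v)\le Ck$. Apply Lemmas 1 and 3 with $F(\xi,\pm1)=\sum_jc_{j,\pm}F_{\omega_jv}(\xi)$. Given $H$, each report yields an estimate of $\tilde L(v)$ with bias at most $1/20$ and second moment at most $e^{Ck}/\epsilon^2$.

Let $\mathcal N\subset V$ be a $\frac1{40}$-net with $\log|\mathcal N|\le m\log(1+80R)\le e^{Ck}$. With $e^{Ck}/\epsilon^2$ users, median-of-means estimates $\tilde L$ within $1/10$ on all of $\mathcal N$, except with probability $1/(100R)$.

Let $\hat v$ minimize these estimates. Since $\tilde L$ is 2-Lipschitz and $|\tilde L|\le2R$ on $V$,
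$$\mathbb E\big[\tilde L(\hat v)-\min_V\tilde L\big]\le0.25+0.04.$$
Output $\hat w=H^\top\hat v$. The total error is at most $0.1+2(0.1)+0.29<1$. ∎

#### A.3.2 Lower bound

**Lemma 4.** *There are absolute constants $C_0\ge21e$ and $c_0\le1$ with the following property. Let $e_0,\dots,e_j$ be orthonormal, with $j\ge1$. Suppose $K$ contains every $\sum_iv_ie_i$ with $|v_0|\le2$ and $|v_i|\le A_i$ for $i\ge1$. Let $0<\lambda\le1$, $A_i\ge C_0\lambda\sqrt j$ and $R^2\ge\sum_iA_i^2$. Assume one of the following:*

- *$\ell$ is the hinge loss and $\alpha\le c_0\lambda$.*
- *$\ell$ is the logistic loss, $\alpha\le c_0e^{-4\pi/\lambda}$ and $e^{2j}\ge Re^{2\pi/\lambda}$.*

*Then*
$$\epsilon^2n^*(\ell,K,\alpha)\ge c\Big(\frac{\alpha\lambda}R\Big)^2\Pi,\qquad\text{where }\ \Pi=\prod_{i=1}^j\frac{A_i}{21\lambda\sqrt j}.$$

*Proof.* All labels are 1. Write $\phi=\ell(\cdot,1)$. For the hinge loss let $t_0=1$ and $\varsigma(t)=\operatorname{sign}t$. For the logistic loss let $t_0=0$ and $\varsigma(t)=\tanh(t/2)$. In both cases $\phi'(t_0+t)=\frac12(\varsigma(t)-1)$ almost everywhere.

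Fix a smooth probability density $g$ supported in $[1,2]$, and put $\Psi(s)=\int g(\omega)\sin(\omega s)\,d\omega$. This is an odd Schwartz function with $|\Psi|\le1$ and $\int_0^\infty\Psi=\int g(\omega)\omega^{-1}d\omega\ge1/2$.

*Step 1: a perturbation in a hidden direction.* Let $\beta=1/(4\sqrt j)$. Let $\gamma(z)$ be the $N(0,\beta^2I_j)$ density multiplied by the indicator of $\|z\|_2^2\le1/2$. Identify $z$ with the data point $x=e_0/2+\sum_iz_ie_i\in B_2$.

Draw $u$ uniformly from $\prod_i[A_i/2,A_i]$, and set
$$v_u=2t_0e_0+\sum_iu_ie_i\in K,\qquad t=\langle u,z\rangle,\qquad\sigma=\beta\|u\|_2\in[C_0\lambda/8,\,R/4].$$
Then $\langle v_u,x\rangle=t_0+t$. Under $\gamma$, the variable $t$ has the sub-probability density
$$\rho(t)=(2\pi\sigma^2)^{-1/2}e^{-t^2/2\sigma^2}\Pr[\chi^2_{j-1}\le8j-t^2/\sigma^2].$$
It is even, and it is log-concave as a marginal of a log-concave function. Markov's inequality gives $\rho(\sigma)\ge\frac12(2\pi\sigma^2)^{-1/2}\ge\rho(0)/2$. Hence $\rho(0)\asymp1/\sigma$ and $1-|t|/\sigma\le\rho(t)/\rho(0)\le1$ for all $t$.

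For $C_0$ large, it follows that
$$\int\operatorname{sign}(t)\Psi(t/\lambda)\rho(t)\,dt\ge\lambda\rho(0)\Big(1-\frac\lambda\sigma\int|s\Psi(s)|\,ds\Big)\ge\frac{\lambda\rho(0)}2.\tag2$$
So $Z=\int|\Psi(t/\lambda)|\rho(t)\,dt$ lies between $\lambda\rho(0)/2$ and $\|\Psi\|_1\lambda\rho(0)$. In particular $Z\asymp\lambda/\sigma$ and $Z\ge c\lambda/R$.

Let $N_u$ be the signed measure with density $\Psi(t/\lambda)\gamma(z)/Z$. It has total mass zero, and $Q_u=|N_u|$ is a probability measure. Under $Q_u$, the variable $t/\lambda$ has density at most $2|\Psi|$. Therefore
$$\mathbb E_{Q_u}|t|\le C,\qquad Q_u(|t|\le h)\le4h/\lambda.\tag3$$

*Step 2: the loss detects the perturbation.* Let $\theta=\frac12\int\varsigma(t)\,dN_u$. For the hinge loss, (2) gives $\theta\ge c$.

For the logistic loss, we use the identity $\tanh(t/2)=2\int_0^\infty\sin(st)/\sinh(\pi s)\,ds$. For $T\sim N(0,\sigma^2)$ and $\omega\in[1/\lambda,2/\lambda]$, it gives
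$$\mathbb E[\tanh(T/2)\sin\omega T]=\int_0^\infty\frac{e^{-\sigma^2(s-\omega)^2/2}-e^{-\sigma^2(s+\omega)^2/2}}{\sinh\pi s}\,ds\ge\frac{e^{-\pi\omega}}\sigma.$$
Indeed, the integrand is nonnegative. On $[\omega-1/\sigma,\omega]$ its numerator is at least $1/2$, because $\sigma\omega\ge7$.

The truncation in $\gamma$ removes mass $\Pr[\chi_j^2>8j]\le e^{-2j}\le e^{-2\pi/\lambda}/(4\sigma)$. Averaging over the frequencies in $\Psi$ gives $2Z\theta\ge\frac34e^{-2\pi/\lambda}/\sigma$. Hence $\theta\ge ce^{-2\pi/\lambda}$.

*Step 3: a learner must detect it.* Let $G=\int\phi'(\langle v_u,x\rangle)\,x\,dQ_u$. Then $\|G\|_2\le1$ and $|\langle G,e_0\rangle|\le1/2$. By (3), $|\langle v_u,G\rangle|\le B$ for an absolute constant $B\ge1$.

The point $x^*=G/(2B)$ satisfies $|\langle v_u,x^*\rangle|\le1/2$. So $a=-\phi'(\langle v_u,x^*\rangle)$ lies in $[1/3,1]$. Put
$$p=\frac a{a+2B}\ge c,\qquad P_u=pQ_u+(1-p)\delta_{x^*},\qquad P_u^\pm=P_u\pm pN_u.$$
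These are probability measures. Denote their risks by $L$ and $L^\pm$.

The gradient of $L$ at $v_u$ is $pG-(1-p)ax^*=0$. So $v_u$ minimizes $L$ over all of $\mathbb R^d$, and $L(v_u)\le\phi(0)\le1$.

The derivative of $L^+$ at $v_u$ along $2e_0$ is $p\theta$. For $0\le h\le1$, the point $v_u-2he_0$ lies in $K$, and
$$L^+(v_u-2he_0)\le L^+(v_u)-p\theta h+E(h),$$
with the following remainders.

- For the hinge loss, $x^*$ stays in the linear region. Other points deviate from linearity by at most $h\mathbf 1\{|t|\le h\}$. By (3), we may take $E(h)=8ph^2/\lambda$. The choice $h=\theta\lambda/16$ lowers $L^+$ by at least $c\lambda$.
- For the logistic loss, $\phi''\le1/4$ allows $E(h)=h^2/8$. The choice $h=p\theta$ lowers $L^+$ by at least $ce^{-4\pi/\lambda}$.

For $c_0$ small, the decrease is at least $4\alpha$. A protocol with excess risk $\alpha$ therefore satisfies
$$\mathbb E_{P_u^+}L^+(\hat w)+\mathbb E_{P_u^-}L^-(\hat w)\le2L(v_u)-2\alpha.$$
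On the other hand, $L^\pm\ge0$ and $L^++L^-=2L\ge2L(v_u)$ everywhere. So the left side is at least $2L(v_u)(1-\mathrm{TV})$, where $\mathrm{TV}$ is the distance between the two output laws. Hence $\mathrm{TV}\ge\alpha$ for every $u$.

*Step 4: a fixed query cannot detect it.* Write $\hat f(v)=\int f(z)e^{i\langle v,z\rangle}dz$. For $|q|\le1$,
$$\int q\,dN_u=\frac1Z\int g(\omega)\operatorname{Im}\widehat{q\gamma}(\omega u/\lambda)\,d\omega.$$
For $\omega\ge1$, Plancherel's theorem and $\int\gamma^2\le(2\pi\beta^2)^{-j/2}$ give
$$\mathbb E_u|\widehat{q\gamma}(\omega u/\lambda)|^2\le\Big(\prod_i\frac2{A_i}\Big)(2\pi\lambda)^j\int\gamma^2\le\prod_i\frac{8\sqrt{2\pi}\,\lambda\sqrt j}{A_i}\le\frac1\Pi.$$
Thus Lemma 2 applies to $(P_u^+,P_u^-)$ with $\Delta\le CR/(\lambda\sqrt\Pi)$. It gives $\alpha\le3\epsilon\Delta\sqrt n$, which is the claim. ∎

**Proof of Theorem 5.** Let $R=\|w\|_2$. We first prove
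$$\epsilon^2n^*\ge c(R/\alpha)^2\ge R/\alpha.\tag4$$
Put $e=w/R$ and $p=4\alpha$, and let all labels be 1. Under $P^+$, let $x=e/R$ with probability $p$ and $x=0$ otherwise. Obtain $P^-$ by moving mass $2p/R$ from $0$ to $-e$. In terms of $t=\langle v,e\rangle$,
$$L^+=1-\tfrac pR\min(t,R),\qquad L^-=L^++\tfrac{2p}R\max(t,-1).$$
The global minima occur at $t=R$ and $t=-1$, and both are attained in the box. Since $L^++L^-\ge2$, the two excess risks are nonnegative and sum to at least $p$. A successful protocol therefore has $\mathrm{TV}\ge1/2$. Lemma 2 with $\Delta\le4p/R$ proves (4), for $\alpha_0$ small.

Now let $\lambda=\alpha/c_0$, $\Lambda=C_0\lambda$ and $k=\kappa(w/\Lambda)-1$. By (1), $\kappa(w/\alpha)\le C(k+1)$. Fix a large constant $C_1$. If $k\le C_1\log(R/\alpha)$, then (4) proves the theorem. Assume otherwise.

Order the coordinates so that $|w_1|\ge|w_2|\ge\cdots$. The odd coordinates have norm at least $R/\sqrt2\ge2$. Let $e_0$ be the normalized restriction of $w$ to them.

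By the choice of $k$, we have $S_k(w/\Lambda)>k$. The first term of this sum is at most $k/3$. Every later odd term is at most the preceding even term. So the even coordinates contribute more than $k/3$.

Partition the even coordinates into blocks. Each coordinate with $w_i^2\ge\Lambda^2k$ forms its own block. Group the others greedily into blocks of squared norm in $[\Lambda^2k,2\Lambda^2k)$, leaving a remainder of squared norm below $\Lambda^2k$.

Write the block norms as $A_i=\Lambda\sqrt k\,a_i$, so that $a_i\ge1$. Block $i$ contributes at most $2+2\log a_i$ to $S_k(w/\Lambda)$, and the remainder contributes at most 1. Hence
$$\sum_i(1+\log a_i)\ge k/7.$$
If there are more than $k$ blocks, keep any $k$ of them; the inequality remains true. Let $j\le k$ be the number kept. Let $e_1,\dots,e_j$ be the normalized restrictions of $w$ to these blocks.

Lemma 4 applies to $\mathrm{Box}(w)$, with $\log\Pi\ge\sum_i(1+\log a_i)\ge k/7$. For $C_1$ large,
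$$\epsilon^2n^*\ge c(\alpha/R)^4e^{k/7}\ge e^{k/14}.\qquad∎$$

**Proof of Corollary 2.** The upper bounds are Theorem 4. For the lower bound, choose $w',w''\in K$ with nonnegative coordinates, $\kappa(w'/\alpha)=\kappa(K/\alpha)$ and $\|w''\|_2\ge6$. Their midpoint $w$ has $\|w\|_2\ge3$ and $\mathrm{Box}(w)\subset K$. By (1), $\kappa(w/\alpha)\ge\kappa(K/\alpha)/2$. Apply Theorem 5.

For $rB_p$, the inequality $\log(1+t^2)\le2|t|^p$ gives $S_k(w/\alpha)\le2(r/\alpha)^pk^{-p/2}$. This bounds $\kappa$ from above. For the converse, let $j=\lfloor(r/\alpha)^{2p/(p+2)}\rfloor$, and take $j$ coordinates equal to $rj^{-1/p}$. Then $S_k(w/\alpha)\ge j\log(1+j/k)>k$ for all $k\le j/2$.

Among $s$-sparse vectors in $rB_2$, concavity shows that $S_k$ is maximized by $s$ coordinates equal to $r/\sqrt s$. The box of this vector lies in the class, so Theorem 5 applies. Its value of $\kappa(w/\alpha)$ is $\lceil st\rceil$, where $t>0$ solves $t(e^t-1)=(r/(\alpha s))^2$. This solution satisfies $t\asymp\log(1+r/(\alpha s))$. ∎

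#### A.3.3 The $\ell_1$ ball

**Proof of Theorem 6.** *Upper bounds.* Let $W$ be real and even, with $\|W\|_2=1$, $\int|u|W(u)^2du<\infty$, and Fourier transform supported in $[-\Omega,\Omega]$. For a convex 1-Lipschitz loss $\ell_0$, the convolution $\tilde\ell=\ell_0*W^2$ in the first variable is convex. Its derivative is entire, and Plancherel's theorem gives
$$|\tilde\ell'(t+ib,\pm1)|\le\int|W(u+ib)|^2du\le e^{2\Omega|b|}.$$
Apply Theorem 2 to $\tilde\ell$, with $\tau=(r\Omega)^{-1/3}$ and $G=2e^{2\Omega r\tau}$. If $\|\tilde\ell-\ell\|_\infty\le\alpha/4$, then excess risk $\alpha$ for $\ell$ is attained with
$$n\le Cr^2e^{6(r\Omega)^{2/3}}\log(2d)/(\alpha\epsilon)^2.\tag5$$

For (a), take $\ell_0=\ell$ and $W(u)\propto(\sin(\Omega u/2)/u)^2$. Then $\|\tilde\ell-\ell\|_\infty\le\int|u|W^2=C/\Omega$. Taking $\Omega=C/\alpha$ in (5) proves (a).

For (b), the logistic loss equals $\ell_0*W_0^2$, where $\ell_0(t,\pm1)=(\mp t)_+$ and $W_0(u)=\frac12\operatorname{sech}(u/2)$. We have $\hat W_0(\omega)=\pi\operatorname{sech}(\pi\omega)$. For $\Omega\ge1$, choose $\hat W\propto(\hat W_0-\hat W_0(\Omega))_+$.

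Plancherel's theorem gives $\|W-W_0\|_2\le Ce^{-\Omega}$. It also gives $\|uW\|_2\le C$, because $|\hat W'|\le C|\hat W_0'|$ almost everywhere. Both $W^2$ and $W_0^2$ are probability densities, so
$$\|\tilde\ell-\ell\|_\infty\le\int|u|\,|W^2-W_0^2|\le\|W-W_0\|_2\,\|u(W+W_0)\|_2\le Ce^{-\Omega}.$$
Taking $\Omega=C\log(1/\alpha)$ in (5) gives the upper bound in (b).

*Lower bound in (b).* Put $T=\log(1/\alpha)$. Since $d/(8r)\ge\sqrt d$, Proposition 1 gives $\log(\epsilon^2n^*_{\rm prop})\ge\log\log d+T$.

Let $\lambda=20/T$ and $j=\lfloor(r/(2C_0\lambda))^{2/3}\rfloor$. Then $c(rT)^{2/3}\le j+1\le d$. Fix a large constant $C_2$. If $j\le C_2T$, then $(rT)^{2/3}\le CT$ and we are done.

Otherwise $\log r\le\frac32\log(j+1)+C\le j/10$. Apply Lemma 4 with standard basis vectors, $A_i=r/(2j)$ and $R=r$. Its hypotheses hold, since $e^{-4\pi/\lambda}=\alpha^{\pi/5}$ and $e^{2j}\ge re^{\pi T/10}$. We have $\Pi\ge e^j$, so
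$$\epsilon^2n^*\ge c(\alpha\lambda/r)^2e^j\ge e^{j/2}.$$

*Part (c).* The upper bound is Corollary 1. Suppose the rate in Corollary 1 is attained with a constant $\Gamma\ge1$ for all $n$ and $d$. Apply (b) with $T=\delta r^2$ and $d=\lceil(rT)^2\rceil$. This gives
$$c\,\delta^{2/3}r^2\le2\log\Gamma+2\delta r^2+\log\log(2d)+1.$$
For a small absolute constant $\delta$ and all large $r$, this forces $\log\Gamma\ge cr^2$. ∎
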